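# Perfect Location Privacy on Large Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymization protects the users of a location-based service only if pseudonyms are changed often enough. For $n$ users following Markov chains on a fixed map with $r$ locations and $|E|$ edges, a pseudonym can be kept for about $n^{2/(|E|-r)}$ observations. This expression tends to $1$ as the map grows. We ask what replaces it on a map too large for a user to explore.

First, we solve the problem for a long road. If users have no average drift, perfect location privacy holds exactly when the number $m$ of observations satisfies $\log m=o((\log n)^{1/3})$. We obtain the limiting leakage throughout the transition, in terms of a Brownian area with an explicit Laplace transform. A drift toward the starting point raises the threshold to $\exp(\Theta(\sqrt{\log n}))$, and a drift away from it lowers the threshold to a power of $\log n$.

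Next, we consider two-way maps with uniformly distributed profiles. On a grid, privacy lasts only $(\log n)^{\Theta(1)}$ steps. On no infinite two-way map of bounded degree and polynomial growth does it last beyond $\exp((\log n)^{1/3+o(1)})$ steps.

## I. Introduction

A location-based service can replace its users' names by pseudonyms. An adversary who knows the users' habits can still match traces to people once the traces are long enough. Montazeri, Houmansadr and Pishro-Nik [1] quantified this risk when each of $n$ users follows a Markov chain with randomly drawn transition probabilities. On a map with $r$ locations and $|E|$ edges, they obtain *perfect location privacy* for $n^{2/(|E|-r)-\alpha}$ observations, for every $\alpha>0$.

That result fixes the map and lets $n$ grow. A real map has far more than $\log n$ free parameters, and then the formula allows only one observation. But a user reveals nothing about places she has not visited, and little about places she has visited rarely. So how long can she keep a pseudonym on a large map?

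On such a map, each user of [1] performs a random walk in a random environment. These walks can be trapped for long periods, and a trapped user discloses her profile slowly. We turn this observation into the following thresholds.

| Map | Threshold for $m$ |
|---|---|
| Fixed finite map [1], [2] | $n^{2/(\lvert E\rvert-r)+o(1)}$ |
| Road, drift toward the start | $\exp\big((2+o(1))\sqrt{\mu\log n}\big)$ |
| Road, no drift | $\exp\big(\Theta((\log n)^{1/3})\big)$ |
| Road, drift away from the start | $\Theta\big((\log n)^{1/\kappa}\big)$ |
| Grid $\mathbb Z^d$, $d\ge2$, uniform profiles | $(\log n)^{\Theta(1)}$ |

The constants $\mu$ and $\kappa$ are defined in Section V. The answer depends on the shape of the map and on the density from which profiles are drawn. On a fixed map, by contrast, the exponent depends only on $|E|-r$.

## II. Related Work

The converse to the Markov chain result of [1] is due to Takbiri et al. [2]. Later papers treat dependent users [3] and adversaries who learn profiles from past traces [4]. These results concern a fixed state space. We know of no earlier threshold for maps that the users cannot explore.

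In database alignment, it is known that matching one record among $n$ takes about $\log n$ nats of information. See [5] for Gaussian features and [6] for multiple databases. Theorem 1 is a form of this principle for location leakage. It allows the information in a trace to remain random in the limit, as it does on a road. Its proof uses a Jensen bound familiar from channel resolvability [7]. The rule that $N$ samples reveal $\frac12\log N$ nats about a parameter is classical [8].

The potential method for one-dimensional walks, and their $(\log m)^2$ displacement in the absence of drift, are due to Sinai [9]. The closest work to our analysis of that case is by Andreoletti [10], who estimates the potential on frequently visited sites from local times. We need the total information over all visited sites, and its limit law. Airy's equation, which describes that law, also governs other Brownian areas [11].

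For outward drift we use the limit theorem of Kesten, Kozlov and Spitzer [12], in the form given in [13]. For two-way maps we use Sabot's time-reversal lemma and his idea of combining it with flows [14]–[16].

## III. Framework

### A. Defining Location Privacy

A *map* is a strongly connected directed graph, finite or infinite, with out-degrees at most a constant $\Delta\ge2$. The *profile* $\omega_u$ of user $u$ is a transition matrix supported on the map. Profiles are drawn independently from a common prior.

Given the profiles, users move independently, and as in [1] they start at location $1$. User $u$ produces the trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$, where $m=m(n)\to\infty$. The adversary knows $\Omega=(\omega_1,\dots,\omega_n)$ and sees $\mathbf Y$, the list of traces in uniformly random order.

For a fixed time $k$, the *leakage* is
$$\mathcal L_k=I\big(X_1(k);\mathbf Y\mid\Omega\big).$$
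It is nondecreasing in $m$. Let $H_k(\omega)$ be the entropy of the location at time $k$ under profile $\omega$, and let $H_k=\mathbb E H_k(\omega_1)$. Then $0\le\mathcal L_k\le H_k$.

**Definition 1.** User 1 has *perfect location privacy* if $\mathcal L_k\to0$ for every $k$. She has *no location privacy* if $H_k-\mathcal L_k\to0$ for every $k$.

These are the notions of [1] and [2], with the average over profiles made explicit. Logarithms are natural, and "w.h.p." means with probability tending to one. The constant $C$ may change between lines but never depends on $n$ or $m$.

### B. A Criterion for Any Map

Let $P_\omega$ be the law of a trace under profile $\omega$, and let $Q=\mathbb E P_{\omega_1}$. The information that user 1's trace carries about her profile is
$$\imath_m=\log\frac{P_{\omega_1}(\mathbf X_1)}{Q(\mathbf X_1)}.$$

**Theorem 1.** Let the map and prior be arbitrary, possibly depending on $n$. Fix $k$, and suppose that

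1. $|\imath_m-\log n|\to\infty$ in probability;
2. there are events $F_n$, conditionally independent of $X_1(k)$ given $\omega_1$, such that $\mathbb P(F_n\,\triangle\,\{\imath_m>\log n\})\to0$.

Then
$$\mathcal L_k=\mathbb E\big[\mathbf 1_{F_n}H_k(\omega_1)\big]+o(1).$$
In particular, user 1 has perfect location privacy if $\imath_m-\log n\to-\infty$ in probability, and no location privacy if $\imath_m-\log n\to+\infty$ in probability.

The proof is in Appendix A. The theorem reduces the problem to a single walk, so we usually drop the user index.

## IV. Example

Consider a road with locations $1,2,3,\dots$. From $x$, the user moves to $x+1$ with probability $p(x)$, and otherwise to $\max(x-1,1)$. Her *potential* is
$$V(x)=\sum_{y=1}^x\log\rho_y,\qquad \rho_y=\frac{1-p(y)}{p(y)}.$$
She tends to move toward lower potential.

Imagine pouring water onto this landscape from the left until it reaches a location $z$. For $1\le x<z$, define the depth at $x$, the greatest depth, and the total volume by
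$$D_z(x)=\max_{x\le y<z}V(y)-V(x),$$
$$\mathrm{Dep}(z)=\max_{x<z}D_z(x),\qquad \mathrm{Vol}(z)=\sum_{x<z}D_z(x).$$
Here is an instance with $z=7$, in which $\mathrm{Dep}(7)=3$ and $\mathrm{Vol}(7)=7$.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $V(x)$ | 0 | −1 | 1 | −1 | −3 | 0 |
| $D_7(x)$ | 1 | 2 | 0 | 1 | 3 | 0 |

On a large landscape, the user visits $x$ roughly $e^{D_z(x)}$ times before reaching $z$. The journey therefore takes roughly $e^{\mathrm{Dep}(z)}$ steps and reveals roughly $\frac12\mathrm{Vol}(z)$ nats. Lemma 4 makes both statements precise.

## V. Road Model

We use the road of Section IV. The probabilities $p_u(x)$ are independent over users and locations, with a density $f$ satisfying the condition of [1]:
$$0<\delta_1<f(p)<\delta_2\qquad(0<p<1).$$
Put $\mu=\mathbb E\log\rho_1$ and $\sigma^2=\mathrm{Var}(\log\rho_1)$. Both are finite.

### A. Perfect Location Privacy on a Balanced Road

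Call the road *balanced* if $\mu=0$. The uniform density is an example, with $\sigma^2=\pi^2/3$. For a standard Brownian motion $W$, define
$$\tau=\inf\Big\{s:W(s)-\min_{v\le s}W(v)=1\Big\},\qquad A=\int_0^\tau\Big(\max_{s\le v\le\tau}W(v)-W(s)\Big)ds.$$

**Theorem 2.** Suppose that $\mu=0$ and $\log m/(\log n)^{1/3}\to c\in[0,\infty]$. Then for every $k\ge2$,
$$\frac{\mathcal L_k}{H_k}\longrightarrow\mathbb P\big(c^3A>2\sigma^2\big).\tag{1}$$
The limit lies strictly between $0$ and $1$ when $0<c<\infty$. Hence perfect location privacy holds if and only if $\log m=o((\log n)^{1/3})$.

The law of $A$ is given by
$$\mathbb E e^{-\lambda A}=\frac{\int_0^1\phi(s)\,ds}{\phi(1)\psi(1)}\qquad(\lambda\ge0),\tag{2}$$
where $\phi,\psi$ solve $y''(s)=2\lambda s\,y(s)$ with $\phi(0)=\psi'(0)=1$ and $\phi'(0)=\psi(0)=0$. In particular, $\mathbb EA=5/12$.

### B. The Intuition Behind the Proof

In $m$ steps, the user escapes the lakes shallower than $\log m$ and is held by the first deeper one. The potential is a centered random walk, so this lake lies at distance of order $(\log m)^2$. The water up to that point has volume of order $(\log m)^3$. More precisely, we show that
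$$\frac{\imath_m}{(\log m)^3}\xrightarrow{d}\frac{A}{2\sigma^2}.\tag{3}$$
Comparing $\imath_m$ with $\log n$ gives (1).

The limit is random because landscapes differ. A user with a deep lake near the start stays hidden longer than one who must cross many shallower lakes. The proof is in Appendices B and C.

### C. Extension to Roads with Drift

If $\mu>0$, users drift toward the start. If $\mu<0$, they drift away from it, and we need three further quantities.

First, the bounds on $f$ give $\mathbb E\rho_1^s<\infty$ for $0\le s<1$ and $\mathbb E\rho_1=\infty$. By convexity there is a unique $\kappa\in(0,1)$ with $\mathbb E\rho_1^\kappa=1$.

Second, we use the following result of [12], as stated in [13, Theorem 1]. Consider the walk on $\mathbb Z$ with i.i.d. $p(x)$. Suppose that $\log\rho_1$ is non-lattice, and that $\mathbb E\rho_1^\kappa=1$ and $\mathbb E\rho_1^\kappa\log^+\rho_1<\infty$ for some $0<\kappa<1$. Then the hitting time of $z$, divided by $z^{1/\kappa}$, converges in law to a positive $\kappa$-stable variable $\mathcal S$, whose scale is computed in [13]. These hypotheses hold here.

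Third, let $h=\lim_{m\to\infty}I(p_1(1);\mathbf X_1)$ be the information that an endless trace reveals about one location. We show that $0<h<\infty$.

**Theorem 3.** Let $c\in[0,\infty]$.

1. Suppose that $\mu>0$ and $\log m/\sqrt{\log n}\to c$. Then user 1 has perfect location privacy if $c<2\sqrt\mu$, and no location privacy if $c>2\sqrt\mu$.
2. Suppose that $\mu<0$ and $m/(\log n)^{1/\kappa}\to c$. Then $\mathcal L_k/H_k\to\mathbb P(\mathcal S<c\,h^{1/\kappa})$ for every $k\ge2$.

The proof is in Appendix B.

Theorems 2 and 3 also hold on a finite road with $r$ locations, where a right step from $r$ stays at $r$, provided $r/\log n\to\infty$. For finite $c$, the proofs show that user 1 w.h.p. does not reach the far end. Thus $\imath_m$ is unchanged w.h.p., and Theorem 1 applies as before. The case $c=\infty$ follows by monotonicity in $m$. On all these roads, $n^{2/(|E|-r)}=n^{2/r}\to1$.

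## VI. Two-Way Map Model

A map is *two-way* if the reverse of every edge is an edge. It has *polynomial growth* if, for all $R\ge2$, at most $R^C$ locations lie within distance $R$ of the start. Under the *uniform prior*, the rows of a profile are independent and uniform on their simplices.

**Theorem 4.**

1. On any map and under any prior, user 1 has perfect location privacy if $m\le(1-\epsilon)\log n/\log\Delta$ for some fixed $\epsilon>0$.
2. On $\mathbb Z^d$, $d\ge2$, with the uniform prior, there is a constant $C$ such that she has no location privacy if $m\ge(\log n)^C$.
3. On any infinite two-way map of polynomial growth with the uniform prior, there is a constant $C$ such that she has no location privacy if $\log m\ge C(\log n\,\log\log n)^{1/3}$.

The proof is in Appendix D.

*Discussion:* The road with uniform density is one of the maps in part 3. By Theorem 2, it is therefore the most protective of them, up to a factor $(\log\log n)^{1/3}$ in $\log m$. We do not determine whether this factor is necessary, or the exact power of $\log n$ for the grid. Our road and two-way results assume that a user's preferences at different locations are independent. Theorem 1 does not.

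## VII. Conclusion

On a large map, the safe lifetime of a pseudonym depends on how quickly a user explores. On a road, the sign of the drift selects one of three scales, and for the balanced and outward cases we found the entire limiting leakage curve. With uniform profiles, the threshold on a road is $\exp(\Theta((\log n)^{1/3}))$, whereas on a grid it is only a power of $\log n$.

## Appendix A: Proof of Theorem 1

### A. Proof Procedure

1. We bound the information carried by an unordered sample.
2. We give the adversary the identities of all highly informative traces, and show that the remaining traces add almost nothing.
3. We show that a likelihood test recovers essentially what was given away about user 1.

### B. Details of the Proof

**Lemma 1.** Let $(\Theta_u,Z_u)$, $1\le u\le n$, be i.i.d., with $Z_u$ taking finitely many values. Put $\Lambda(\theta,z)=\mathbb P(Z_1=z\mid\Theta_1=\theta)/\mathbb P(Z_1=z)$, and let $\mathcal M_u$ be the multiset $\{Z_u,\dots,Z_n\}$. Then
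$$I(\Theta_1,\dots,\Theta_n;\mathcal M_1)\le2\sqrt n\;\mathbb E\sqrt{\Lambda(\Theta_1,Z_1)}.$$

*Proof.* By independence, the $u$th term in the chain rule satisfies
$$I(\Theta_u;\mathcal M_1\mid\Theta_{<u})\le I(\Theta_u;\mathcal M_u,\Theta_{<u},Z_{<u})=I(\Theta_u;\mathcal M_u).$$
Let $j=n-u+1$. Given $\mathcal M_u$, the law of $\Theta_u$ has density $j^{-1}\sum_{i\ge u}\Lambda(\cdot,Z_i)$ with respect to its prior. For $i>u$, the variable $\Lambda(\Theta_u,Z_i)$ has mean $1$ given $(\Theta_u,Z_u)$. Jensen's inequality and $\log(1+y)\le\sqrt y$ give
$$I(\Theta_u;\mathcal M_u)\le\mathbb E\log\Big(1+\frac{\Lambda(\Theta_u,Z_u)}j\Big)\le j^{-1/2}\,\mathbb E\sqrt{\Lambda(\Theta_1,Z_1)}.$$
Sum over $j$. ∎

Fix $0<\epsilon<1$. Call user $u$ *flagged* if $P_{\omega_u}(\mathbf X_u)>\epsilon n\,Q(\mathbf X_u)$. Write $G_u=X_u(k)$, which takes at most $K=\Delta^k$ values. Let $\tilde G=G_1$ if user 1 is flagged, and let $\tilde G$ be a blank symbol $\perp$ otherwise.

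**Lemma 2.** With $\eta=\epsilon+\mathbb P(|\imath_m-\log n|\le\log(1/\epsilon))$,
$$-2\sqrt{K\epsilon}-\frac2{\sqrt n}\le H(G_1\mid\Omega,\mathbf Y)-H(G_1\mid\omega_1,\tilde G)\le(2+\log K)\sqrt\eta.$$

*Proof.* For the lower bound, set $O_u=(\omega_u,\mathbf X_u)$ and $Z_u=\perp$ for flagged users. Set $O_u=(\omega_u,\perp)$ and $Z_u=\mathbf X_u$ for the others. Let $\Theta_u=(O_u,G_u)$ and $O=(O_1,\dots,O_n)$.

The pair $(O,\mathcal M_1)$ determines $\Omega$ and the multiset of all traces, of which $\mathbf Y$ is a random ordering. Also $H(G_1\mid O)=H(G_1\mid\omega_1,\tilde G)$. Therefore
$$H(G_1\mid\Omega,\mathbf Y)\ge H(G_1\mid\omega_1,\tilde G)-I(G_1;\mathcal M_1\mid O).$$
The $G_u$ are independent given $O$. By symmetry and Lemma 1,
$$n\,I(G_1;\mathcal M_1\mid O)\le I(G_1,\dots,G_n;\mathcal M_1\mid O)\le2\sqrt n\,\mathbb E\sqrt\Lambda,$$
where $\Lambda=\Lambda(\Theta_1,Z_1)$.

Let $B$ be the event that user 1 is not flagged. On $B^c$ we have $\Lambda=1/\mathbb P(B^c)$, which contributes at most $1$ to $\mathbb E\sqrt\Lambda$. On $B$,
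$$\Lambda=\frac{e^{\imath_m}}{ab}\le\frac{\epsilon n}{ab}.$$
Here $b=\mathbb P(B\mid\mathbf X_1)$, and $a$ is $\mathbb P(B,G_1=g\mid\omega_1)$ evaluated at $g=G_1$. We have $\mathbb E[\mathbf 1_B/a]\le K$ and $\mathbb E[\mathbf 1_B/b]\le1$. By Cauchy–Schwarz, $\mathbb E\sqrt\Lambda\le1+\sqrt{K\epsilon n}$, which proves the lower bound.

For the upper bound, the adversary looks for an observed trace $\mathbf y$ with $P_{\omega_1}(\mathbf y)>(n/\epsilon)Q(\mathbf y)$. She outputs the $k$th entry of the first such trace, or $\perp$ if there is none. Each other user's trace has law $Q$ and is independent of $\omega_1$, so it passes with probability at most $\epsilon/n$. Her output therefore differs from $\tilde G$ with probability at most $\eta$.

The binary entropy of $y$ is at most $2\sqrt y$, so Fano's inequality gives $H(\tilde G\mid\Omega,\mathbf Y)\le(2+\log K)\sqrt\eta$. Finally,
$$H(G_1\mid\Omega,\mathbf Y)\le H(\tilde G\mid\Omega,\mathbf Y)+H(G_1\mid\omega_1,\tilde G).\qquad∎$$

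To prove Theorem 1, let $G'=G_1$ on $F_n$ and $G'=\perp$ elsewhere. The hypotheses give $\eta\to\epsilon$ and $\mathbb P(G'\ne\tilde G)\to0$. By Fano's inequality and conditional independence,
$$H(G_1\mid\omega_1,\tilde G)=H(G_1\mid\omega_1,G')+o(1)=\mathbb E[\mathbf 1_{F_n^c}H_k(\omega_1)]+o(1).$$
Insert this in Lemma 2, use $\mathcal L_k=H_k-H(G_1\mid\Omega,\mathbf Y)$, and let $n\to\infty$ and then $\epsilon\to0$. For the last sentence of the theorem, take $F_n$ to be the empty event or the sure event. ∎

## Appendix B: Proofs of Theorems 2 and 3

### A. Proof Procedure

1. We express $\imath_m$ through the numbers of visits to the locations.
2. We compare these numbers with the water depths, which settles the cases $\mu\ge0$.
3. For $\mu<0$, we show that each new location contributes $h$ nats on average.

### B. Details of the Proof

Attach to each location $x$ an infinite sequence of independent coins with heads probability $p(x)$. At each visit, the user reads the next coin and moves right on heads. Note that $X(k)$ depends only on the coins at locations below $k$, and $H_k(\omega)$ depends only on $p(1),\dots,p(k-1)$.

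If $U$ of the first $N$ coins at $x$ are heads, put
$$\ell_x(N)=\log\frac{p(x)^U(1-p(x))^{N-U}}{\int_0^1q^U(1-q)^{N-U}f(q)\,dq}.$$
Let $N_x(m)=\#\{j<m:X(j)=x\}$. Since the $p(x)$ are independent,
$$\imath_m=\sum_x\ell_x(N_x(m)).\tag{4}$$

**Lemma 3.** There is a variable $\xi_x\ge0$, determined by $p(x)$ and the coins at $x$, such that $\mathbb P(\xi_x>s)\le Ce^{-s/2}$ and
$$\big|\ell_x(N)-\tfrac12\log(N+1)\big|\le\xi_x+4\log\log(N+3)\qquad\text{for all }N\ge0.$$
The lower bound on $\ell_x(N)$ requires only $f\le\delta_2$.

*Proof.* We have $\ell_x(0)=0$, so let $N\ge1$. Write $p=p(x)$ and $\beta=\binom NUp^U(1-p)^{N-U}$. The beta integral gives
$$(N+1)\beta/\delta_2\le e^{\ell_x(N)}\le(N+1)\beta/\delta_1.$$
With $\mathrm{KL}$ denoting binary relative entropy, the standard binomial estimates are
$$\frac{e^{-N\,\mathrm{KL}(U/N\|p)}}{\sqrt{2N}}\le\beta\le\frac C{\sqrt{Np(1-p)}}.$$
The upper bound follows, because $-\frac12\log(p(1-p))$ has the required tail.

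For the lower bound, Doob's inequality applied to likelihood-ratio martingales gives the maximal Chernoff bound
$$\mathbb P\big(\mathrm{KL}(U/N\|p)\ge a\text{ for some }N\ge M\big)\le2e^{-Ma}.$$
So $N\,\mathrm{KL}(U/N\|p)$ exceeds $s+4\log(j+1)$ for some $2^j\le N<2^{j+1}$ with probability at most $2e^{-s/2}(j+1)^{-2}$. Sum over $j\ge0$, and use $\log(j+1)\le\log\log(N+3)+C$. ∎

Let $T_z$ be the hitting time of $z$. By the gambler's ruin formula, given the profile and for $x<z$, the count $N_x(T_z)$ is geometric on $\{1,2,\dots\}$ with mean
$$g(x,z)=\frac1{p(x)}\sum_{y=x}^{z-1}e^{V(y)-V(x)}.\tag{5}$$

**Lemma 4.** Put $t=\log m$ and $L=t^{5/2}$, and fix $\epsilon>0$. W.h.p., the following holds for all $2\le z_-\le z_+\le L$. If $\mathrm{Dep}(z_-)\le(1-\epsilon)t$ and $\mathrm{Dep}(z_+)\ge(1+\epsilon)t$, then $T_{z_-}\le m\le T_{z_+}$ and
$$\tfrac12\mathrm{Vol}(z_-)-Cz_+\log t\le\imath_m\le\tfrac12\mathrm{Vol}(z_+)+Cz_+\log t.$$

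*Proof.* W.h.p., all $x\le L$ satisfy $L^{-2}\le p(x)\le1-L^{-2}$ and $\xi_x\le4\log L$. Then (5) gives $e^{D_z(x)}\le g(x,z)\le L^3e^{D_z(x)}$.

A geometric variable of mean $g$ lies outside $[L^{-3}g,L^3g]$ with probability at most $2L^{-3}$. By a union bound, w.h.p.
$$|\log N_x(T_z)-D_z(x)|\le6\log L\qquad\text{for all }x<z\le L.$$
Since $T_z=1+\sum_{x<z}N_x(T_z)$, we obtain $\log T_z=\mathrm{Dep}(z)+O(\log t)$. This proves $T_{z_-}\le m\le T_{z_+}$. Hence $N_x(T_{z_-})\le N_x(m)\le N_x(T_{z_+})$ for every $x$. Now apply (4) and Lemma 3. ∎

**The case $\mu>0$.** Take $z_\pm=\lceil(1\pm2\epsilon)t/\mu\rceil$. The strong law gives $\max_{x\le z_+}|V(x)-\mu x|=o(t)$, so
$$\mathrm{Dep}(z_\pm)=(1\pm2\epsilon)t+o(t),\qquad\mathrm{Vol}(z_\pm)=\frac{(1\pm2\epsilon)^2t^2}{2\mu}+o(t^2).$$
By Lemma 4, $\imath_m/t^2\to1/(4\mu)$ in probability. Theorem 1 now gives part 1 of Theorem 3.

**The case $\mu=0$.** For a continuous path $w$ and $a>0$, let $\tau_w(a)$ be the first time that $w$ exceeds its running minimum by $a$. Put
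$$\mathcal A(w,a)=\int_0^{\tau_w(a)}\Big(\max_{s\le v\le\tau_w(a)}w(v)-w(s)\Big)ds.$$
This is nondecreasing in $a$, and $A=\mathcal A(W,1)$.

Fix $a$. Almost surely $\tau_W(a)$ is finite, and by the strong Markov property $W$ rises further immediately afterwards. Hence $\tau_w(a')$ and $\mathcal A(w,a')$ are almost surely continuous at $(w,a')=(W,a)$, for locally uniform convergence of paths.

Interpolate $V$ linearly and put $W_t(s)=V(st^2/\sigma^2)/t$. By Donsker's theorem, $W_t$ converges in law to $W$. Take
$$z_\pm=\big\lceil\tau_{W_t}(1\pm2\epsilon)\,t^2/\sigma^2\big\rceil.$$
Then $z_+/t^2$ is tight. W.h.p. all increments of $V$ up to $L$ are $O(\log t)$, so
$$\mathrm{Dep}(z_\pm)=(1\pm2\epsilon)t+O(\log t),\qquad\mathrm{Vol}(z_\pm)=\frac{t^3}{\sigma^2}\mathcal A(W_t,1\pm2\epsilon)+o(t^3).$$
Apply Lemma 4 and let $\epsilon\to0$. By the continuity just noted,
$$2\sigma^2\imath_m/t^3-\mathcal A(W_t,1)\to0\quad\text{in probability}.\tag{6}$$
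This proves (3).

Now define $W_t'$ like $W_t$, but with $\log\rho_1,\dots,\log\rho_{k-1}$ replaced by zero. The pair $(W_t,W_t')$ converges in law to $(W,W)$, so (6) also holds for $W_t'$. Let
$$F_n=\{t^3\mathcal A(W_t',1)>2\sigma^2\log n\}.$$
Appendix C shows that $A$ has a density. Both hypotheses of Theorem 1 therefore hold, and $\mathbb P(F_n)\to\mathbb P(c^3A>2\sigma^2)$.

The event $F_n$ depends only on the $p(x)$ with $x\ge k$, so it is independent of $H_k(\omega)$. This proves (1). The remaining claims about $A$ are proved in Appendix C, and the "if and only if" statement follows by passing to subsequences.

**The case $\mu<0$.** Fix $0<s<\kappa$, so that $\gamma=\mathbb E\rho_1^s<1$. Let $N_x$ be the total number of visits to $x$. By (5), Jensen's inequality and subadditivity of $y^s$,
$$\mathbb EN_x^s\le\frac{\mathbb E\,p(1)^{-s}}{1-\gamma}<\infty.$$
By Lemma 3, $M_x=\max_{N\le N_x}|\ell_x(N)|$ is integrable.

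Every excursion to the left of $x$ returns to $x$. Hence $N_x$ is a fixed function of the coins at $x,x+1,\dots$, and the sequence $(\ell_x(N_x),M_x)_{x\ge1}$ is stationary and ergodic.

The posterior of the profile given a trace factorizes over locations, so $\mathbb E\ell_1(N_1(m))=I(p(1);\mathbf X)$. This is nondecreasing in $m$ and positive at $m=2$. Dominated convergence gives $h=\mathbb E\ell_1(N_1)\in(0,\infty)$.

After reaching $z$, the walk returns to $z-j$ with probability at most
$$\mathbb E\min\Big(1,\sum_{y\ge z}e^{V(y)-V(z-j)}\Big)\le\frac{\gamma^j}{1-\gamma}.$$
Let $R_m=\max_{j\le m}X(j)$. By Borel–Cantelli, almost surely for all large $m$ we have $N_x(m)=N_x$ whenever $x\le R_m-\lceil\sqrt{R_m}\rceil$. By the ergodic theorem for $M_x$, the other visited locations contribute $o(R_m)$ to (4). Consequently
$$\imath_m/R_m\to h\quad\text{almost surely}.$$

Our walk is obtained from the walk on $\mathbb Z$ by deleting its finitely many visits to nonpositive sites. Thus $T_z/z^{1/\kappa}$ converges in law to $\mathcal S$. Since $\{R_m\ge z\}=\{T_z\le m\}$, it follows that $\imath_m/m^\kappa$ converges in law to $h\mathcal S^{-\kappa}$. This law has no atoms, which gives the first hypothesis of Theorem 1.

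Let $F_n$ be the event that the walk spends at most $m$ steps in $\{k,k+1,\dots\}$ before reaching $\lceil(\log n)/h\rceil$. The total time spent below $k$ is finite, so $F_n$ differs from $\{\imath_m>\log n\}$ with probability $o(1)$. It depends only on the coins at locations $x\ge k$. Theorem 1 gives $\mathcal L_k=H_k\mathbb P(F_n)+o(1)$, and $\mathbb P(F_n)\to\mathbb P(\mathcal S<ch^{1/\kappa})$. ∎

## Appendix C: The Law of $A$

Let $S$ be a simple symmetric random walk, and let $\zeta$ be the first time it exceeds its running minimum by an integer $b\ge2$. Read the water depths backwards:
$$Z_j=\max_{\zeta-j\le i<\zeta}S_i-S_{\zeta-j},\qquad1\le j\le\zeta.$$
By Donsker's theorem and the continuity of $\mathcal A$, the variable $A_b=b^{-3}\sum_jZ_j$ converges in law to $A$.

The sequence $Z$ starts at $0$ and moves from $z$ to $z+1$ or to $\max(z-1,0)$. It determines the stopped path, whose last step is upward. Such a sequence arises from a stopped path exactly when

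- it never exceeds $b-1$, which says that the walk did not stop earlier; and
- it reaches $b-1$ before making any move $0\to0$, which says that the last step completes a rise of $b$.

Each admissible sequence of length $j$ has probability $2^{-j}$.

Put $w(z)=e^{-\lambda z/b^3}$. Let $\Phi,\Psi$ solve
$$y(z+1)+y(z-1)=2y(z)/w(z)\qquad(z\ge0),\tag{7}$$
with $\Phi(-1)=\Phi(0)=\Psi(0)=1$ and $\Psi(-1)=0$.

Give each move weight $1/2$ and each visit to $z$ weight $w(z)$. Split an admissible sequence at its first visit to $b-1$, counting that visit in the second part. By first-step analysis, the first parts have total weight $1/\Psi(b-1)$. The second parts have arbitrary length, and their total weight is $v(b-1)$, where
$$\frac{v(z)}{w(z)}-\frac{v(z-1)+v(z+1)}2=1\quad(0\le z<b),\qquad v(-1)=v(0),\quad v(b)=0.$$
Multiply by $\Phi(z)$ and sum over $0\le z<b$. By (7), the left side telescopes to $\frac12v(b-1)\Phi(b)$. Including the factor $1/2$ for the final upward step, we obtain
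$$\mathbb Ee^{-\lambda A_b}=\frac b{\Psi(b-1)}\cdot\frac{b^{-1}\sum_{z=0}^{b-1}\Phi(z)}{\Phi(b)}.\tag{8}$$

For $0\le z\le b$, equation (7) reads
$$y(z+1)-2y(z)+y(z-1)=\big(2\lambda z/b^3+O(b^{-4})\big)y(z).$$
Summing twice and applying Gronwall's inequality gives $\Phi(\lfloor bs\rfloor)\to\phi(s)$ and $\Psi(\lfloor bs\rfloor)/b\to\psi(s)$, uniformly on $[0,1]$. This proves (2). The expansions $\phi(s)=1+\lambda s^3/3+O(\lambda^2)$ and $\psi(s)=s+\lambda s^4/6+O(\lambda^2)$ give $\mathbb EA=\frac13+\frac16-\frac1{12}=\frac5{12}$.

Each factor in (8) is the Laplace transform of a positive measure and equals $1$ at $\lambda=0$. Their limits are continuous at $0$, so they are transforms of probability laws. The product formula for the Bessel function $J_{1/3}$, with positive zeros $j_1,j_2,\dots$, gives
$$\psi(1)={}_0F_1\big(;\tfrac43;\tfrac{2\lambda}9\big)=\prod_{i\ge1}\Big(1+\frac{8\lambda}{9j_i^2}\Big).$$
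So $A$ is distributed as a sum of independent nonnegative variables, one of which is exponential. It therefore has a density and unbounded support. Finally, $A\le\tau$, so $\mathbb P(A<a)>0$ for every $a>0$. ∎

## Appendix D: Proof of Theorem 4

For part 1, there are at most $\Delta^m$ traces and $P_\omega(\mathbf x)^2\le P_\omega(\mathbf x)$, so $\mathbb Ee^{\imath_m}\le\Delta^m$. Apply Markov's inequality and Theorem 1.

For parts 2 and 3 we use the following case of Sabot's lemma [14], [16, Lemma 3]. On a finite two-way map, let $\omega$ have the uniform prior and stationary law $\pi$. Then the reversed profile $\check\omega(b,a)=\pi(a)\omega(a,b)/\pi(b)$ also has the uniform prior.

**Lemma 5.** In this setting, let $\mathcal R(x,y)$ be the effective resistance for unit conductances. For $0\le\theta\le1/(4\Delta)$,
$$\mathbb E\big(\pi(y)/\pi(x)\big)^\theta\le C\exp\big(C\theta^2\mathcal R(x,y)\big),$$
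where $C$ depends only on $\Delta$.

*Proof.* Let $\varphi$ be the unit current from $x$ to $y$, placed on directed edges so that $0\le\varphi_e\le1$ and $\sum_e\varphi_e^2=\mathcal R(x,y)$. The mean $\chi(a)=\mathbb E\log\omega(a,b)$ depends only on the degree of $a$. By conservation of flow,
$$\log\frac{\pi(y)}{\pi(x)}=\chi(x)-\chi(y)+\sum_{e=(a,b)}\varphi_e\big(\log\omega(a,b)-\chi(a)\big)-\sum_{e=(a,b)}\varphi_e\big(\log\check\omega(b,a)-\chi(b)\big).$$
Each transition probability is either $1$ or a $\mathrm{Beta}(1,j)$ variable with $1\le j<\Delta$. The moment generating function of its centered logarithm is at most $e^{Cv^2}$ for $|v|\le1/2$. Separate the two sums by Cauchy–Schwarz. In each, use independence between rows and Hölder's inequality with exponent $\Delta$ within a row. The resulting arguments are $v=\pm2\Delta\theta\varphi_e$, and the bound follows. ∎

Call $J(\omega,\mathbf x)$ a *score* if $\mathbb Ee^{J(\omega,\mathbf x)}\le1$ for every fixed trace $\mathbf x$. Changing measure gives $\mathbb Ee^{J(\omega,\mathbf X)-\imath_m}\le1$, so $\imath_m\ge J(\omega,\mathbf X)-\log n$ w.h.p. By Theorem 1, it suffices to give two scores such that w.h.p. at least one of them is at least $3\log n$.

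**Users who travel far.** Let $x_1,x_2,\dots$ be the distinct locations of degree at least two from which the user takes a step, in order of first departure. Let $y_j$ be her first destination from $x_j$. Define
$$J_1=\sum_{j<R}\log\big(\deg(x_j)\,\omega(x_j,y_j)\big),$$
with $J_1=0$ if the trace contains fewer than $R-1$ such departures. This is a score, because rows are independent and $\mathbb E\omega(x,y)=1/\deg(x)$.

Follow the infinite walk and reveal each row when it is first used. Given the past, each summand has bounded variance. Its conditional mean is the mutual information between a uniform row and one sample from it, which is at least some $2c_0>0$ depending only on $\Delta$. By Chebyshev's inequality for martingales, the first $R-1$ summands total at least $c_0R$ w.h.p. as $R\to\infty$.

Set $R=\lceil3\log n/c_0\rceil$. A trace that reaches distance $R$ departs from a location of degree at least two at each distance $1,\dots,R-1$. So, outside an event of probability $o(1)$, reaching distance $R$ by time $m$ implies $J_1\ge3\log n$.

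**Reduction to a finite map.** For part 2, let $\mathcal B$ be the torus of side $2R+1$. For part 3, let $\mathcal B$ be the map induced on the ball of radius $R$. In both cases $R\le|\mathcal B|\le R^C$. Give $\mathcal B$ the uniform prior, and couple its walk with the original one until distance $R$ is reached.

W.h.p. every edge of $\mathcal B$ has transition probability at least $|\mathcal B|^{-2}$. Let $\mathrm{Com}(x,y)$ be the expected time to go from $x$ to $y$ and back, given the profile. Between successive uses of an edge $(a,b)$, the walk commutes between its endpoints. Kac's formula therefore gives
$$\mathrm{Com}(a,b)\le\frac1{\pi(a)\omega(a,b)}\le\frac{|\mathcal B|^2}{\pi(a)}.\tag{9}$$

**Proof of part 2.** On the torus in dimension $d\ge2$, all effective resistances are at most $C\log R$ [17, Chs. 9–10]. Lemma 5 with $\theta=1/(4\Delta)$, Markov's inequality and a union bound show that w.h.p. all ratios $\pi(y)/\pi(x)$ are at most $R^C$. Hence $\min\pi\ge R^{-C}$, after enlarging $C$.

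Summing (9) along a path, the expected time to reach distance $R$ is at most $R^C$ for such profiles. If $m\ge R^{C+1}$, this distance is reached by time $m$ w.h.p., and so $J_1\ge3\log n$ w.h.p.

**Proof of part 3.** Put $\nu=\log\log n$, so that $\log|\mathcal B|=O(\nu)$. By monotonicity we may assume that $t=\log m\sim C_1(\nu\log n)^{1/3}$, with $C_1$ chosen below.

Let $L=\lfloor c_1t^2/\nu\rfloor$ and $\theta=C_2\nu/t$. Then $L=o(R)$ and $\theta\to0$. For distinct $x,y$ within distance $L$ in $\mathcal B$, we have $\mathcal R(x,y)\le L$, so Lemma 5 gives
$$\mathbb P\big(\pi(x)/\pi(y)>m^{1/4}\big)\le C\exp\big(-C_2\nu/4+CC_2^2c_1\nu\big).$$
Choose $C_2$ large and then $c_1$ small, independently of $C_1$, so that this is $o(|\mathcal B|^{-2})$. Summing (9) along shortest paths, w.h.p. every such pair satisfies
$$\pi(x)\,\mathrm{Com}(x,y)\le L|\mathcal B|^2m^{1/4}\le m^{1/3}.$$

In any finite irreducible chain, an excursion from $x$ visits $y$ with probability $1/(\pi(x)\mathrm{Com}(x,y))$ [18, Ch. 2]. By Chernoff's bound, w.h.p. for every such pair at least $\sqrt m$ of the first $\lfloor m^{9/10}\rfloor$ excursions from $x$ visit $y$.

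Some location $x$ is visited at least $m/|\mathcal B|>m^{9/10}+1$ times by time $m$. Since $\mathcal B$ has diameter at least $R\ge2L$, some shortest path of length $L$ starts at $x$. Its $L-1$ interior locations have degree at least two, and w.h.p. each satisfies $N_y(m)\ge\sqrt m$. Unless the walk has reached distance $R$, the same holds on the original map.

At each location $y$ of degree at least two, fix one outgoing edge and regard its use as heads. Its probability has a density bounded by $\Delta$. Define $\ell_y$ from this density as in Appendix B. Let $J_2$ be the sum of $\ell_y(N_y(m))$ over such locations at distance less than $R$ from the start with $N_y(m)\ge\sqrt m$. The index set depends only on the trace, so $J_2$ is a score.

By the lower bound in Lemma 3 and a union bound, w.h.p. every term is at least $t/4-O(\nu)\ge t/5$. Thus w.h.p. either $J_1\ge3\log n$, or
$$J_2\ge\frac{(L-1)t}5\ge\frac{c_1t^3}{6\nu}\ge3\log n,$$
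provided $C_1$ is large enough. ∎

## References

[1] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," arXiv:1610.05210.

[2] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," arXiv:1710.00197.

[3] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108.

[4] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404.

[5] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

[6] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

[7] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop on Information Theory*, 2013.

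[8] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[9] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, vol. 27, 1982.

[10] P. Andreoletti, "Sinai's walk: a statistical aspect," arXiv:math/0612209.

[11] S. Janson, "Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas," *Probab. Surveys*, vol. 4, 2007.

[12] H. Kesten, M. V. Kozlov, and F. Spitzer, "A limit law for random walk in a random environment," *Compositio Math.*, vol. 30, 1975.

[13] N. Enriquez, C. Sabot, and O. Zindy, "Limit laws for transient random walks in random environment on $\mathbb Z$," arXiv:math/0703660.

[14] C. Sabot, "Random walks in random Dirichlet environment are transient in dimension $d\ge3$," arXiv:0811.4285.

[15] C. Sabot, "Random Dirichlet environment viewed from the particle in dimension $d\ge3$," arXiv:1007.2565.

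[16] C. Sabot and L. Tournier, "Random walks in Dirichlet environment: an overview," arXiv:1601.08219.

[17] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[18] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
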